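# To Be Alike Is Not to Be Fair: A Critical Dimension for Fairness in Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training treats classes unequally, and the accepted explanation is that some classes are harder than others. We ask whether a harder class is needed at all. We take two equally likely Gaussian classes and give each the larger variance on half of $d$ features. A permutation of coordinates then exchanges the classes, and natural training is exactly fair. For the minimizers of the $l_2$ robust error over all classifiers, the answer depends on $d$. If $d\le 6$, then at every small radius $\epsilon$, every minimizer favors one class, and its standard and robust error gaps are both of order $\epsilon^{d/3}$. No reweighting of the two classes removes these gaps. If $d\ge 8$, every minimizer has equal robust errors, up to a radius of order $\sqrt d$. The threshold comes from the Bayes boundary, which is the Simons cone of minimal surface theory.

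## 1 Introduction

Adversarial training defends a model against small input perturbations by minimizing the robust error
$$\mathcal R_{\rm rob}(f)=\Pr\big(\exists\,\|\delta\|\le\epsilon:\ f(x+\delta)\ne y\big).\tag{1}$$
Xu et al. (2021) found that it creates large gaps between classes, even on balanced data. They explained this with two Gaussian classes whose standard deviations differ by a factor $K$. The wider class is harder, and the best robust linear classifier makes it harder still. Later explanations also start from a difference between the classes, in variance, frequency or distance to other classes.

We ask: *can adversarial training be forced to be unfair when the classes are exactly alike?* This happens trivially if $\epsilon$ is so large that only constant classifiers are optimal. The question is whether it can happen at arbitrarily small radii. To answer it, we keep the ratio $K$ of Xu et al. and share the larger variance equally between the classes. Our contributions are:

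- We prove that with at most six informative features, every optimal robust classifier is unfair, and we find the exact order of the gap.
- We prove that with eight or more, the fair Bayes classifier remains optimal on an explicit range of radii.
- We show that reweighting the classes cannot repair this unfairness, and we determine when exchanging margin between them restores equal accuracy.

## 2 Preliminary Studies

This section gives intuition and is not used in the proofs.

Take two centered Gaussians in the plane, one stretched horizontally and the other vertically. The Bayes boundary is the cross $|x_1|=|x_2|$. Robust error charges about $\epsilon$ per unit length of boundary. A cross can be shortened by joining two opposite sectors through the center, but this hands the center to one class.

In dimension $d$, relabeling a region of size $\ell$ at the center costs about $\ell^{d+2}$ in standard error. If the boundary area can be reduced, the gain is about $\epsilon\ell^{d-1}$. These balance at $\ell\approx\epsilon^{1/3}$, when a mass $\epsilon^{d/3}$ changes hands. The analogue of the cross is the cone $|u|=|v|$ in $\mathbb R^{n}\times\mathbb R^n$, which minimizes area exactly when $2n\ge8$ (Simons, 1968; Bombieri et al., 1969).

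This picture leaves two difficulties. Near the vertex, at scale $\epsilon$, the robust error does not behave like an area. Also, beating the cone does not rule out another fair optimum, which could favor different classes in different places.

## 3 Theoretical Analysis

**Notation.** Classifiers are Borel maps into $\{-1,+1\}$, and the norm in (1) is Euclidean. We write $\mathcal R_{\rm nat}(f,y)$ and $\mathcal R_{\rm rob}(f,y)$ for the standard and robust errors on class $y$. The gaps are
$$\Delta_{\rm nat}(f)=\mathcal R_{\rm nat}(f,-1)-\mathcal R_{\rm nat}(f,+1),\qquad \Delta_{\rm rob}(f)=\mathcal R_{\rm rob}(f,-1)-\mathcal R_{\rm rob}(f,+1).$$
Their vanishing is the *Equalized Accuracy* and *Equalized Robustness* of Xu et al. A classifier is *optimal* if it minimizes (1). Optimal classifiers exist (Frank & Niles-Weed, 2023, Theorem 1).

### 3.1 A Binary Classification Task without a Harder Class

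Fix $K>1$, $n\ge1$ and $k\ge0$. The label is uniform, and $x=(u,v,\xi)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^k$ has law
$$P_+=\mathcal N\big(0,\operatorname{diag}(K^2I_n,I_n,I_k)\big)\ \text{ if }y=+1,\qquad P_-=\mathcal N\big(0,\operatorname{diag}(I_n,K^2I_n,I_k)\big)\ \text{ if }y=-1.\tag{2}$$
There are $d=2n$ informative features and any number $k$ of uninformative ones. Swapping $u$ and $v$ exchanges the classes. The Bayes classifier $f_{\rm nat}=\operatorname{sign}(|u|-|v|)$ is unique up to null sets, and both of its gaps are zero at every radius.

### 3.2 Optimal Models to Minimize Robust Error

**Theorem 1.** *Let $d\in\{2,4,6\}$. There are $\epsilon_0,c_1,c_2>0$, depending only on $K$, such that the following holds for $0<\epsilon<\epsilon_0$. For every optimal $f$, the two gaps have the same sign, and*
$$c_1\epsilon^{d/3}\le|\Delta_{\rm nat}(f)|,\ |\Delta_{\rm rob}(f)|\le c_2\epsilon^{d/3}.$$
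*The average standard error of $f$ exceeds that of $f_{\rm nat}$ by at most $c_2\epsilon^{(d+2)/3}$.*

By symmetry either class can be the favored one, but one of them must be. The gap is of larger order than the loss of average accuracy, so it is not a side effect of that loss. For $d=2$ it is even of larger order than $\epsilon$.

**Theorem 2.** *Let $d\ge8$ and*
$$0<\epsilon\le\frac13\cdot\frac{K^2-1}{K^2+1}\sqrt{d-\frac{47}{6}}.$$
*Then $f_{\rm nat}$ is optimal. Every optimal $f$ has $\Delta_{\rm rob}(f)=0$ and equals $f_{\rm nat}$ almost everywhere on $\{|u|+|v|>\sqrt2\,\epsilon\}$.*

For fixed $K$, the order $\sqrt d$ is best possible. If $\epsilon>K\sqrt{d/2}$, Markov's inequality shows that $f_{\rm nat}$ has robust accuracy below $1/2$, so a constant classifier beats it.

The proofs are in the Appendix. Both pair points of the two classes at distance $2\epsilon$, so that no classifier is robustly correct on both, and then compare the paired masses. For $d\ge8$, one pairing shows that any departure from the cone loses more than it gains. For $d\le6$, a second pairing pushes the optimal boundary off the cone along its whole length. A connectedness argument then forces it to stay on one side. A third pairing limits how far it moves.

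## 4 Consequences for Fair Robust Learning

Xu et al. propose to restore fairness by adjusting class weights or class margins. In this section $d\le6$, and $\epsilon$ is small enough in terms of $K$.

### 4.1 Reweight

**Corollary 1.** *For all $w_+,w_->0$, every minimizer of $w_+\mathcal R_{\rm rob}(f,+1)+w_-\mathcal R_{\rm rob}(f,-1)$ has $|\Delta_{\rm nat}|,|\Delta_{\rm rob}|\ge c_1\epsilon^{d/3}$.*

Both gaps jump over zero as $w_+/w_-$ crosses $1$. The corollary concerns weights on the robust errors, as in the baseline of Xu et al. It does not cover separate weights on standard and boundary errors.

### 4.2 Remargin

Now train with equal weights, using radius $\epsilon+t$ for class $+1$ and radius $\epsilon-t$ for class $-1$, where $|t|\le\epsilon$.

**Corollary 2.** *If $d\in\{4,6\}$, then for some $t$ there is a minimizer with $\Delta_{\rm nat}=0$. If $d=2$, then for every $t$, every minimizer has $|\Delta_{\rm nat}|\ge\frac12c_1\epsilon^{2/3}$.*

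So for $d=4$ and $d=6$, margins achieve an equality that no class weights can.

## 5 Related Work

**Robust Fairness.** Xu et al. (2021) and Benz et al. (2020) documented the disparity. It has been traced to unequal variances or feature strengths (Xu et al., 2021; Ma et al., 2022; Wei et al., 2023), unequal priors (Dobriban et al., 2020; Hu et al., 2023), and unequal distances between classes (Lee et al., 2024). None of these differences is present in (2).

**Optimal Robust Classifiers.** Pairing the classes by a transport map is due to Bhagoji et al. (2019) and Pydi & Jog (2020). For equally likely Gaussians with a common covariance, their optimum at small radii is a fair halfspace. García Trillos & Murray (2022) study how smooth Bayes boundaries move with $\epsilon$, and Morris et al. (2026) bound the distance between robust and Bayes classifiers.

The closest work is Frank (2024), who gives a one-dimensional distribution whose Bayes classifier is unique while its robust optimum is never unique. Non-uniqueness does not exclude a fair optimum, whereas Theorem 1 does. We use the lattice structure of minimizers from Bungert et al. (2023). The maps $m\mapsto m\pm\epsilon\nabla F/|\nabla F|$ appear in Bungert et al. (2024).

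**Minimal Cones.** Our proof of Theorem 2 adapts the sub-calibration idea of De Philippis & Paolini (2009) to a finite radius and two different densities. Theorem 1 is analogous to the fattening of a cross under mean curvature flow (Evans & Spruck, 1991). Cesaroni et al. (2018) study the unweighted form of the boundary error. Minimality of the Simons cone is also known for fractional perimeters (Novaga & Paolini, 2026; del Pino & Wei, 2026), which are different functionals. Our proofs use none of these results on cones.

## 6 Conclusion

Robust unfairness does not require a harder class. The objective can break the symmetry between two classes by itself. In model (2) it does so at small radii exactly when fewer than eight features are informative. These results concern exact population minimizers under $l_2$ attacks. We do not know the corresponding threshold for $l_\infty$ attacks, or how much this mechanism contributes in trained networks.

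## A Appendix

### A.1 Reduction to the Plane

Call a pair $S=(S_+,S_-)$ of measurable sets *admissible* if $|x-x'|>2\epsilon$ for all $x\in S_+$ and $x'\in S_-$. Its value is $V(S)=P_+(S_+)+P_-(S_-)$. An admissible pair is *optimal* if it maximizes $V$.

The *robust sets* of $f$ are $S_\pm(f)=\{x: f=\pm1\text{ on }\bar B(x,\epsilon)\}$. They are co-analytic, hence measurable. They form an admissible pair of value $2-2\mathcal R_{\rm rob}(f)$.

Conversely, given an admissible pair, delete null sets to make it $\sigma$-compact. The classifier equal to $+1$ exactly on $S_++\bar B(0,\epsilon)$ has robust sets containing $S_\pm$. Hence $f$ is optimal if and only if $S(f)$ is.

Write $S\succeq S'$ if $S_+\supset S'_+$ and $S_-\subset S'_-$ up to null sets. If $S$ and $S'$ are admissible, so are
$$S\vee S'=(S_+\cup S'_+,\ S_-\cap S'_-),\qquad S\wedge S'=(S_+\cap S'_+,\ S_-\cup S'_-).$$
Their values sum to $V(S)+V(S')$. Thus both are optimal when $S$ and $S'$ are.

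Under $P_\pm$, the point $(a,b)=(|u|,|v|)\in W=(0,\infty)^2$ has density
$$\rho_\pm=Z^{-1}(ab)^p\,e^{-\alpha(a^2+b^2)\pm\beta Q},\qquad Q=a^2-b^2,$$
where $p=n-1$, $\alpha=(1+K^{-2})/4<1/2$ and $\beta=(1-K^{-2})/4<1/4$. We apply the same definitions to pairs in $W$, using the measures $\rho_\pm$.

For $\theta=(\omega,\omega',\xi)$ with unit vectors $\omega,\omega'\in\mathbb R^n$, the *slice* $S^\theta$ is the preimage of $S$ under the isometric embedding $(a,b)\mapsto(a\omega,b\omega',\xi)$.

**Lemma 1 (Slices).** *Almost every slice of an optimal pair is optimal in $W$.*

*Proof.* The map $x\mapsto(|u|,|v|)$ is 1-Lipschitz, so an admissible pair in $W$ lifts to an admissible pair of the same value. Slices are admissible, so $V(S^\theta)\le V(S)$. The variable $\theta=(u/|u|,v/|v|,\xi)$ is independent of $(a,b)$ and has the same law in both classes. Hence $\mathbb E_\theta V(S^\theta)=V(S)$. ∎

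We also use the coordinates $s=(a+b)/\sqrt2$ and $z=(a-b)/\sqrt2$, in which $W=\{|z|<s\}$ and $Q=2sz$. The *cone pair* $C$ is given by $C_\pm=\{\pm z>\epsilon\}\cap W$.

The mirror image of $x=(s,z)$ is $x^*=(s,-z)$, and $\rho_+(x^*)=\rho_-(x)$. So the pair $S^\dagger=(S_-^*,S_+^*)$ is optimal whenever $S$ is.

### A.2 A Comparison Lemma

Let $\nu$ be a locally Lipschitz unit vector field defined near a Borel set $M\subset W$. Put $m^\pm=m\pm\epsilon\nu(m)$ and $\kappa=\operatorname{div}\nu$. We call $(M,\nu)$ a *pairing* if $m^\pm\in W$ on $M$ and $\epsilon|\kappa|<1$ almost everywhere on $M$.

Since $\det D\nu=0$, the maps $m\mapsto m^\pm$ have Jacobians $1\pm\epsilon\kappa$. With $g(t)=\operatorname{artanh}(\epsilon t)$ and $m=(a,b)$, we have
$$\begin{aligned}\Lambda&:=\frac12\log\frac{\rho_+(m^+)(1+\epsilon\kappa)}{\rho_-(m^-)(1-\epsilon\kappa)}\\&=g(\kappa)+p\,g(\nu_a/a)+p\,g(\nu_b/b)-2\alpha\epsilon\, m\cdot\nu+\beta\big(Q(m)+\epsilon^2Q(\nu)\big).\end{aligned}\tag{3}$$

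**Lemma 2 (Comparison).** *Let $S$ be optimal in $W$, let $B$ be admissible, and let $(M,\nu)$ be a pairing.*

*(a) Suppose that $\Lambda>0$ a.e. on $M$, that $m\mapsto m^+$ maps $M$ injectively into $B_+$, and that the points $m^-$ cover almost all of $S_-\setminus B_-$. Then $S\succeq B$.*

*(b) Suppose that $\Lambda<0$ a.e. on $M$, that $m\mapsto m^-$ maps $M$ injectively into $B_-$, and that the points $m^+$ cover almost all of $S_+\setminus B_+$. Then $S\preceq B$.*

*Proof.* We prove (a); part (b) follows by exchanging signs. Let $M_0\subset M$ be the preimage under $m\mapsto m^-$ of a Borel subset of full measure in $S_-\setminus B_-$. For $m\in M_0$, admissibility gives $m^+\notin S_+$. Therefore
$$\rho_-(S_-\setminus B_-)\le\int_{M_0}\rho_-(m^-)(1-\epsilon\kappa)\le\int_{M_0}\rho_+(m^+)(1+\epsilon\kappa)\le\rho_+(B_+\setminus S_+)\le\rho_-(S_-\setminus B_-).$$
The first and third inequalities use the area formula, and the last is $V(S\vee B)\le V(S)$. The second is strict unless $M_0$ is null. So $M_0$ is null and every term vanishes. ∎

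### A.3 Proof of Theorem 1

Here $p\le2$, and $\epsilon$ is small in terms of $K$. Let $D_x$ be the closed disc of radius $\epsilon$ about $x$. Every closed set $E\subset\mathbb R^2$ gives an admissible pair
$$B(E)=\big(\{x\in W:D_x\cap E=\emptyset\},\ \{x\in W:D_x\subset E\}\big).$$

Both barriers below come from a function $F=z/\psi(s)$ on $\{s>0\}$, where $\psi>0$ and $q=-s\psi'/\psi\ge1$. For $z<0$, put $\zeta=-z/s$ and $N=\sqrt{1+q^2\zeta^2}$. In the coordinates $(s,z)$,
$$\nu=\frac{\nabla F}{|\nabla F|}=\frac{(-q\zeta,1)}N,\qquad\kappa=\frac{\zeta\,(q^2+q-sq')}{sN^3},\qquad \frac{s^2\psi''}{\psi}=q^2+q-sq'.$$
In $W$, set
$$\kappa_a=\frac{\nu_a}a=\frac{1-q\zeta}{sN(1-\zeta)},\qquad\kappa_b=-\frac{\nu_b}b=\frac{1+q\zeta}{sN(1+\zeta)},\qquad\kappa_b-\kappa_a=\frac{2(q-1)\zeta}{sN(1-\zeta^2)}\ge0.$$
Then (3) becomes
$$\Lambda=g(\kappa)-p\,[g(\kappa_b)-g(\kappa_a)]+\frac{2\alpha\epsilon(q+1)s\zeta}N-2\beta\zeta\Big(s^2+\frac{\epsilon^2q}{N^2}\Big).\tag{4}$$

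**The lower barrier.** Let $\ell=\epsilon^{1/3}/20$. Define $\psi$ by $\psi=1/s$ on $(0,\ell]$ and
$$q(s)=\max\Big\{1,\ \frac{5+(s/\ell)^{3/2}}6\Big\}.$$
Then $q^2+q-sq'$ equals $2$ for $s<\ell$ and $q^2-q/2+5/4$ for $s>\ell$. So $\psi$ is $C^1$ and convex, and $\psi\le1/s$.

Let $E=\{F\le-\ell^2/20\}$ and $L=B(E)$. The set $E$ lies in $\{z<0\}$, at distance at least $\ell/\sqrt{10}$ from the origin. Hence
$$L\succeq C,\qquad L_+\supset W\cap\big(\{z\ge\epsilon\}\cup\{|x|<\ell/4\}\big).\tag{5}$$

**Lemma 3 (Lower Barrier).** *If $S$ is optimal in $W$ and $S_-\subset C_-$ up to a null set, then $S\succeq L$.*

*Proof.* We apply Lemma 2(a) with $M=\{m\in W:-\ell^2/20<F(m)<0,\ |m|>\epsilon\}$.

*The region $s\le\ell$.* Here $\kappa_a=\kappa_b=1/|m|$, and $0<\kappa\le1/|m|$ for $s<\ell$. So the conditions for a pairing hold. Since $N\le\sqrt2$ and $\epsilon\le\ell$, formula (4) gives
$$\Lambda\ge\zeta\Big(\frac{\epsilon}{\sqrt2\,\ell}-\ell^2\Big)>0.$$

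*The region $s>\ell$.* Here $\zeta\le(\ell/s)^2/20$ and $q\le(s/\ell)^{3/2}$. It follows that $q\zeta\le1/20$, that $\epsilon^2q\le s^2$, and that $\kappa,\kappa_a,\kappa_b\in(0,2/\ell)$. As $\epsilon/\ell\to0$, the conditions for a pairing hold, and (4) gives
$$\frac{s\Lambda}{\epsilon\zeta}\ge0.995\Big(q^2-\frac q2+\frac54\Big)-1.01\cdot4(q-1)-\frac{s^3}\epsilon .$$
The factor $4$ is where $p\le2$ is used. Now
$$q^2-\frac q2+\frac54-4(q-1)=\frac{q^2}{28}+\frac3{28}(3q-7)^2.$$
Also $q^2-q/2+5/4\le7q^2/4$, $\ 4(q-1)\le q^2$, and $s^3/\epsilon=(6q-5)^2/8000\le0.0045q^2$. Therefore
$$\frac{s\Lambda}{\epsilon\zeta}\ge\Big(\frac1{28}-0.00875-0.01-0.0045\Big)q^2>0.$$

*Injectivity.* The set $\{F\le F(m)\}$ is convex, with outer normal $\nu(m)$ at $m$. It meets $D_{m^+}$ only at $m$. So $m$ is the unique minimizer of $F$ on $D_{m^+}\cap\{s>0\}$. This gives both injectivity and $m^+\in L_+$.

*Covering.* Let $x\in C_-\setminus L_-$. Then $D_x\subset\{s>0,z<0\}$. Let $m$ maximize $F$ on $D_x$. Since $\nabla F\ne0$, we have $x=m^-$. Also $-\ell^2/20<F(m)<0$. If $m$ has $s>\ell$, then $\zeta\le1/20$ and $m\in M$.

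Otherwise, write $m=(a,b)$. Then $F(m)=(a^2-b^2)/2$ and $\nu(m)=(a,-b)/|m|$. The first coordinate of $x$ is $a(1-\epsilon/|m|)>0$. So either $m\in M$, or else $a<0$ and $|m|<\epsilon$. In the latter case, $(-a,b)$ has the same value of $F$ and is strictly closer to $x$. It would be an interior maximizer, which is impossible. ∎

**Lemma 4 (Every Optimum Takes a Side).** *If $S$ is optimal in $W$, then $S\succeq L$ or $S^\dagger\succeq L$.*

*Proof.* *Step 1: two-point symmetrization.* On $\{z>0\}$, replace $S_+$ by $S_+\cup S_+^*$ and $S_-$ by $S_-\cap S_-^*$. On $\{z<0\}$, replace $S_+$ by $S_+\cap S_+^*$ and $S_-$ by $S_-\cup S_-^*$. Discard the line $z=0$.

The new pair is admissible. Indeed, take $x$ and $x'$ from its two sets. If either comes from an intersection, then $(x,x')$ or $(x^*,x'^*)$ lies in $S_+\times S_-$. Otherwise they lie on opposite sides of $z=0$. Then $|x-x'|$ is the largest distance between $\{x,x^*\}$ and $\{x',x'^*\}$, and one of those distances exceeds $2\epsilon$.

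Every point that is moved goes to a place of strictly higher density for its class. By optimality, only a null set is moved. So almost every $x\in S_-$ with $z>0$ has $x^*\in S_-$.

*Step 2.* The pair $J=S\vee S^\dagger$ is optimal. If $x\in J_-$, then $x\in S_-$ and $x^*\in S_+$, so $|z|>\epsilon$. By Step 1, almost every such $x$ has $z<0$. Lemma 3 applies to $J$ and gives $L_+\subset S_+\cup S_-^*$ up to a null set.

*Step 3.* Let $G=L_+\cap\{s>\epsilon,\ 0<z<\epsilon\}$. The set $L_+$ is open, contains the ray $\{z=\epsilon,\ s>\epsilon\}$, and is preserved by increasing $z$ within $W$. Hence $G$ is open and connected, and its closure contains the ray.

Every point of $G$ has a neighborhood in which $|x-x'^*|<2\epsilon$ for all $x,x'$. Such a neighborhood cannot meet both $S_+$ and $S_-^*$. By Step 2 and connectedness, one of these two sets contains almost all of $G$. After replacing $S$ by $S^\dagger$ if necessary, it is $S_+$.

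*Step 4.* Every point of $W$ with $-\epsilon<z\le\epsilon$ is at distance less than $2\epsilon$ from the ray, so it is not in $S_-$. Therefore $(S_+\cup C_+,\ S_-\setminus C_+)$ is admissible. Its value exceeds $V(S)$ by at least $\int_{S_-\cap C_+}(\rho_+-\rho_-)$, so $S_-\cap C_+$ is null. Thus $S_-\subset C_-$ up to a null set, and Lemma 3 applies. ∎

**The upper barrier.** Let $r=(112\epsilon/\beta)^{1/3}$, $\ E'=\{s>0,\ zs^7\le-r^8\}$ and $U=B(E')$.

**Lemma 5 (Upper Barrier).** *Every optimal pair in $W$ satisfies $S\preceq U$. Moreover, each point of $W\cap\operatorname{int}E'$ is at distance less than $\epsilon$ from $\operatorname{int}U_-$.*

*Proof.* Take $q\equiv7$, so $F=zs^7$. On $E'$ we have $sN\ge\max(s,|z|)\ge r$ and $14\zeta\le N^2$. Hence
$$0<\kappa=\frac{56\zeta}{sN^3}\le\frac4r<\frac1{2\epsilon}.$$

Let $m,m'$ lie on one level curve in $E'$, with normals at angle $\vartheta<\pi/2$. Integrating along the curve gives
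$$(m'-m)\cdot\nu(m')=\int_0^\vartheta\kappa^{-1}\sin(\vartheta-t)\,dt\ge2\epsilon(1-\cos\vartheta).$$
So the inner tangent disc of radius $2\epsilon$ at $m$ lies in every supporting half-plane of the convex set $\{F\le F(m)\}$. This is Blaschke's rolling argument. It follows that $m$ is the unique maximizer of $F$ on $D_{m^-}$.

For $m\in W\cap E'$ we have $s>r$, $\ \epsilon\kappa_a\le\epsilon/s<1$ and $\nu_b<0$. Thus $m^-\in W$, and $m\mapsto m^-$ maps $W\cap E'$ injectively into $U_-$. It maps $W\cap\operatorname{int}E'$ into $\operatorname{int}U_-$, which proves the second claim.

Let $M=\{m\in W\cap E':m^+\in W\}$. Given $x\in W\setminus U_+$, let $m$ minimize $F$ on $D_x\cap E'$. Then $x=m^+$. If $\zeta\ge1$, we would have $a\le0$ and $\nu_a<0$, contradicting $x\in W$. So $m\in M$.

Finally, (4) and $g(\kappa)\le2\epsilon\kappa$ give
$$\Lambda\le\zeta\big(112\epsilon/s+8\epsilon s-2\beta s^2\big)<0$$
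on $M$, because $s>r$ and $8\epsilon\le\beta r$. Lemma 2(b) completes the proof. ∎

*Proof of Theorem 1.* Let $S$ be an optimal pair in $\mathbb R^{d+k}$. By Lemmas 1 and 4, almost every slice is *positive*, meaning $S^\theta\succeq L$, or *negative*, meaning $(S^\theta)^\dagger\succeq L$.

By (5), the point $(0,0,\xi)$ lies in the closure of $S_+$ for a positive slice, and in the closure of $S_-$ for a negative one. So slices of opposite signs have $|\xi-\xi'|\ge2\epsilon$. The values of $\xi$ that occur are dense in the connected space $\mathbb R^k$, so only one sign occurs. We call $S$ positive or negative accordingly.

Now let $S=S(f)$, and assume by symmetry that it is positive. Almost every slice satisfies
$$C\preceq L\preceq S^\theta\preceq U.$$

We need two mass estimates. First, the set $H=W\cap\{|x|<\ell/4,\ z<0\}$ has $\rho_\pm(H)\ge c_1\epsilon^{d/3}$, since $2p+2=d$. Second, $\rho_\pm=O(s^{d-2})$. So a subset of $W$ whose section at each $s$ has length at most $r^8s^{-7}$ has mass
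$$O\Big(\int_0^\infty s^{d-2}\min(2s,\,r^8s^{-7})\,ds\Big)=O(r^d)=O(\epsilon^{d/3}).\tag{6}$$

*Robust gap.* Since $\rho_+(C_+)=\rho_-(C_-)$,
$$\Delta_{\rm rob}(f)=\mathbb E_\theta\big[\rho_+(S^\theta_+\setminus C_+)+\rho_-(C_-\setminus S^\theta_-)\big].$$
The first term is at least $\rho_+(H)$. The second is at most the first, because $V(S^\theta)\ge V(C)$. On $U_+\setminus C_+$ we have $\epsilon-r^8s^{-7}<z\le\epsilon$, so (6) gives the upper bound.

*Standard gap.* Put $\rho=\rho_++\rho_-$. For any classifier, restricted to the slices,
$$\Delta_{\rm nat}(f)=\mathbb E_\theta\big[\rho(f=+1,\ z<0)-\rho(f=-1,\ z>0)\big].\tag{7}$$
On almost every slice, $f=+1$ at every point whose distance from the open set $L_+$ is less than $\epsilon$. By (5), this includes $H$ and all of $\{z>0\}$. Hence $\Delta_{\rm nat}(f)\ge\rho(H)$. By Lemma 5, $f=-1$ on $W\cap\operatorname{int}E'$, so (6) gives the upper bound.

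*Average error.* On these slices, $f$ differs from $f_{\rm nat}$ only where $-r^8s^{-7}\le z\le0$. There $\rho_--\rho_+=\rho\tanh(2\beta s|z|)=O(s^{d-1}|z|)$. The excess standard error is therefore
$$O\Big(\int_0^\infty s^{d-1}\min(s,\,r^8s^{-7})^2\,ds\Big)=O(r^{d+2}).\qquad∎$$

### A.4 Proof of Theorem 2

Here $p\ge3$. We apply Lemma 2(b) with $B=C$, working in the coordinates $(a,b)$. For $m=(a,b)$ with $\tau=a/b\in(0,1)$, define
$$\nu=(\sin\phi,-\cos\phi),\qquad\tan\phi=\frac{2\tau}{5-3\tau},\qquad M=\{b>\epsilon\cos\phi\}.$$
The angle $\phi$ increases from $0$ to $\pi/4$. Put $\mu=\cos\phi/b<1/\epsilon$ and $\eta=(1-\tau)/(5-3\tau)$. Direct computation gives
$$\frac{\nu_b}b=-\mu,\qquad\frac{\nu_a}a=(1-3\eta)\mu,\qquad\kappa=\lambda\mu,\qquad\lambda=\frac{10(5+2\tau)\,\eta}{13\tau^2-30\tau+25}.$$

The denominator of $\lambda$ is at least $8$, so $0<\lambda\le35\eta/4$. We also have $\lambda<1$. With $t=1-\tau$, this inequality is equivalent to $16-38t+58t^2+39t^3>0$, which holds because $38^2<4\cdot16\cdot58$. Since also $0<1-3\eta<1$, the pair $(M,\nu)$ is a pairing.

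*The sign of $\Lambda$.* The function $g$ is odd, and convex on $[0,1/\epsilon)$. So $g(c\mu)\le c\,g(\mu)$ for $c\in[0,1]$. The first three terms of (3) therefore sum to at most
$$(\lambda-3p\eta)\,g(\mu)\le-\Gamma\eta\epsilon\mu,\qquad\Gamma=3p-\frac{35}4=\frac32\Big(d-\frac{47}6\Big)>0.$$
For the remaining terms,
$$-m\cdot\nu=(5+2\tau)\eta b\cos\phi,\qquad Q(m)=-(1+\tau)(5-3\tau)\eta b^2\le-4\eta b^2,\qquad Q(\nu)\le0.$$
Applying the AM–GM inequality to $2\beta b^2$, $2\beta b^2$ and $\Gamma\epsilon/b$, we obtain
$$\frac{\Lambda}{\eta\cos\phi}\le14\alpha\epsilon b-4\beta b^2-\frac{\Gamma\epsilon}b\le b\Big(14\alpha\epsilon-3(4\beta^2\Gamma\epsilon)^{1/3}\Big).$$
This is negative if $2744\,\alpha^3\epsilon^2<162\,\beta^2(d-47/6)$. That follows from the hypothesis, because $\alpha<1/2$, $\ \beta/\alpha=(K^2-1)/(K^2+1)$ and $324/2744>1/9$.

*Covering.* Let $j(\tau)=\tau\cos\phi+\sin\phi$. Then $j(0)=0$, $\ j(1)=\sqrt2$ and $j'=(1+\lambda)\cos\phi$. Writing $m^\pm=(a^\pm,b^\pm)$, we have
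$$a^\pm=\tau b^\pm\pm\epsilon j(\tau).$$
For a fixed $b^+>0$, every $\tau\in(0,1)$ corresponds to a point of $M$. By continuity, the points $m^+$ cover $W\cap\{a<b+\sqrt2\epsilon\}$. This is almost all of $W\setminus C_+$.

*Injectivity.* For a fixed $b^-$, the permitted values of $\tau$ are those with $b^->2\epsilon\cos\phi$. If there are any, they form an interval ending at $1$. On this interval,
$$\partial_\tau a^-=b^--\epsilon(1+\lambda)\cos\phi>0.$$
So $m\mapsto m^-$ is injective. Moreover $a^-<b^--\sqrt2\epsilon$, which means $m^-\in C_-$.

Lemma 2(b) gives $S\preceq C$ for every optimal pair in $W$. Applying this to $S^\dagger$ gives $S\succeq C$. By Lemma 1, the robust sets of every optimal classifier equal $\{\pm(|u|-|v|)>\sqrt2\epsilon\}$ up to null sets. Hence $\Delta_{\rm rob}=0$. The robust sets of $f_{\rm nat}$ contain these sets, so $f_{\rm nat}$ is optimal.

Finally, every point of $W$ with $s>\epsilon$ and $\pm z>0$ is at distance less than $\epsilon$ from the open set $C_\pm$. On almost every slice it therefore receives the label $\pm1$. ∎

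### A.5 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Equal weights are covered by Theorem 1, so assume by symmetry that $w_+>w_-$. Let $S'$ be the robust sets of a weighted minimizer, and let $S$ be a positive optimal pair. Put $X=P_+(S_+\setminus S'_+)$ and $Y=P_-(S'_-\setminus S_-)$.

Comparing $S'$ with $S\vee S'$ gives $w_+X\le w_-Y$. Comparing $S$ with $S\wedge S'$ gives $Y\le X$. So $X=Y=0$, and almost every slice of $S'$ satisfies $S'^\theta\succeq L$. This is the only property used for the lower bounds in Theorem 1. ∎

*Proof of Corollary 2.* Define the robust set of each class using its own radius. The two radii sum to $2\epsilon$. So, as in Section A.1, a classifier is a minimizer exactly when these sets form an optimal pair.

Let $d=2$, and assume by symmetry that this pair is positive. Then $f=+1$ almost everywhere on $L_+$, on almost every slice. By (7),
$$\Delta_{\rm nat}(f)\ge\rho(H)-\rho(0<z\le\epsilon)\ge c_1\epsilon^{2/3}-O(\epsilon).$$

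Let $d\in\{4,6\}$. Fix a positive $\sigma$-compact optimal pair $S$, and let $f_t=+1$ exactly on $S_++\bar B(0,\epsilon+t)$. This is a minimizer for the parameter $t$. Positive level sets of a distance function are null, so $\Delta_{\rm nat}(f_t)$ is continuous for $t>-\epsilon$. Theorem 1 gives $0<\Delta_{\rm nat}(f_0)\le c_2\epsilon^{d/3}$.

Since $r^8=o(\epsilon)$, the set $U_-$ contains $\{1<s<2,\ -2\epsilon<z<-5\epsilon/4\}$. So on almost every slice, $f_{-\epsilon/2}=-1$ on the strip $\{1<s<2,\ 0<z<\epsilon/4\}$. This strip has mass of order $\epsilon$, and $f_0=+1$ on it. As $f_{-\epsilon/2}\le f_0$ everywhere and $d/3>1$, we get $\Delta_{\rm nat}(f_{-\epsilon/2})<0$. The intermediate value theorem gives the required $t$. ∎
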